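\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\rdd}{r_{\mathrm{dd}}}
\newcommand{\rexp}{r_{\mathrm{exp}}}
\newcommand{\kl}{\mathrm{kl}}
\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,numberwithin=section]{lemma}

\title{Uniform sampling against any design:\\ diverse distributions, inductive bias \& finite samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Where should labels be collected if a model must work on every high-entropy test distribution? Loukas, Martinkus, Wagstaff and Cho proved that uniform sampling is optimal, assuming that there is no inductive bias and that the same expected risk is reached under every training distribution. We remove both assumptions. Take any class of classifiers that respects the symmetries of a homogeneous domain, or any class at all if its orientation is unknown when the data are collected. If some non-adaptive choice of $n$ inputs attains distributionally diverse risk $r$ at entropy gap $\gamma$, then uniform sampling attains $(1+\eta)r$ with $O(\log(2/r)+\min\{\gamma/r,\log n\})$ times as many labels, for any fixed $\eta>0$ and finite label set. This factor is tight jointly in $n$, $r$ and $\gamma$, and exponentially smaller than the one given by covering arguments. For $\gamma>0$ and continuously parametrized classes, uniform sampling is optimal up to a factor $1+o(1)$ with no extra labels, outside a set of sample sizes of logarithmic density zero. Exact optimality, in contrast, does not survive: a non-uniform training distribution can win by any constant factor in sample size and risk at once.
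\end{abstract}

\section{Introduction}

A training set is usually assembled before anyone knows which inputs the model will meet. Whoever assembles it has a limited number of labels to spend and needs them to be useful under many possible test distributions.

Loukas et al.~\cite{loukas} formalized this goal through the \emph{distributionally diverse (DD) risk}, the largest error of a model over all test distributions whose entropy is within $\gamma$ of the maximum. Their main theorem says that, among classifiers with a given expected zero-one risk on the training distribution, the worst DD risk is smallest when that distribution is uniform. They point out two things that the theorem leaves out. One is inductive bias, since the classifier may err on an arbitrary set. The other is learning from a finite sample, since the expected risk is held fixed although some distributions are far easier to learn from than others. These omissions matter, as deliberately mismatched training data are known to help in other settings~\cite{gonzalez,perez}.

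We ask what remains of the optimality of uniform sampling once both effects are included. We fix an arbitrary hypothesis class, count labels, and compare the best learner on uniform samples with the best learner on \emph{any} non-adaptive design. The competitors include all training distributions, as well as grids, stratified samples and hand-picked inputs. We assume no smoothness, convexity or bound on the VC dimension. Appendix~\ref{app:related} compares this setting with earlier work and credits the ideas that we borrow.

Section~\ref{sec:uniform} contains the positive results. We first extend the theorem of~\cite{loukas} to every class and every bounded loss. Our main result, Theorem~\ref{thm:main}, then shows that uniform sampling matches every design after logarithmic oversampling. For continuous classes we deduce that, at almost every sample size, it does so asymptotically without any oversampling.

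Section~\ref{sec:limits} turns to the limits of these guarantees. The oversampling factor is optimal, the exceptional sample sizes do occur, and no constant factor suffices even against i.i.d.\ training data.

\section{Distributionally diverse risk on a label budget}
\label{sec:setting}

Let $\X$ be a compact metric space on which a compact metrizable group $G$ acts continuously and transitively. Examples are a sphere with rotations, a torus with translations, and the Boolean cube with bit flips. The uniform distribution $u$ is the law of $gx$ for a Haar-random $g\in G$, which is the same for every $x$. All functions below are measurable, and $\log$ is the natural logarithm.

The entropy gap $H(u)-H(q)$ of a test distribution $q$ equals $D_{\mathrm{KL}}(q\|u)$. For a loss $l$, the expected and DD risks of a predictor $f:\X\to\Y$ against a target $f^*$ are therefore
\[
\rexp(f,f^*;q)=\E_{x\sim q}\,l\bigl(f(x),f^*(x)\bigr),
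\qquad
\rdd(f,f^*)=\sup_{q:\,D_{\mathrm{KL}}(q\|u)\le\gamma}\rexp(f,f^*;q).
\]
Except in Theorem~\ref{thm:population}, the loss is the zero-one loss and $\Y$ has $k\ge2$ elements. We write $d(f,f')=u\{x:f(x)\ne f'(x)\}$.

Inductive bias is described by a non-empty class $\Hc$ of possible targets. Uniform sampling cannot compete with a data collector who knows that all the information sits in one small region (see Section~\ref{sec:pitfalls}). We therefore let the class appear in any \emph{orientation} $\Hc_g=\{f\circ g:f\in\Hc\}$, $g\in G$. The collector knows $\Hc$ but not $g$, and the learner knows both. If $\Hc$ is \emph{invariant}, meaning $\Hc_g=\Hc$ for all $g$, then nothing is hidden from the collector. This is the case for halfspaces and fully connected networks on the sphere, for smoothness classes on the torus, and for decision trees of a given size on the cube.

A \emph{strategy with $n$ labels} draws a random seed $\omega$ and selects inputs $x_1(\omega),\dots,x_n(\omega)$, called its design. It is then told $g$ and the labels $w=(f^*(x_i))_{i\le n}$, and returns a classifier $a_{\omega,g,w}$, jointly measurable in all arguments. Its risk is
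\[
\sup_{g\in G}\ \sup_{f^*\in\Hc_g}\ \E_\omega\,\rdd\bigl(a_{\omega,g,w},f^*\bigr).
\]
Let $R_n^*$ be the infimum of this risk over all strategies with $n$ labels. Let $R_n(p)$ be the infimum over those whose inputs are i.i.d.\ from $p$. Both are non-increasing in $n$, and $R_n^*\le R_n(p)$ for every $p$. Since $G$ preserves $u$, the quantity $R_n(u)$ is the ordinary minimax DD risk of learning $\Hc$ from $n$ uniform examples.

\section{Uniform is near-optimal under any inductive bias}
\label{sec:uniform}

We compare uniform sampling with its competitors in three ways: at equal expected risk, at nearly equal DD risk, and at equal sample size.

\subsection{At a fixed expected risk, uniform is exactly optimal}

Denote by $\mathcal{F}_{p,\varepsilon}$ the set of pairs $(f,f^*)$ that lie in a common $\Hc_g$ and satisfy $\rexp(f,f^*;p)\le\varepsilon$.

\begin{restatable}{theorem}{population}\label{thm:population}
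For every label space, bounded loss, class $\Hc$, distribution $p$ and $\varepsilon,\gamma\ge0$,
\[
\sup_{(f,f^*)\in\mathcal{F}_{u,\varepsilon}}\rdd(f,f^*)\le\sup_{(f,f^*)\in\mathcal{F}_{p,\varepsilon}}\rdd(f,f^*).
\]
If $G$ is connected and $p$ has a density, this remains true when the expected risk is required to equal $\varepsilon$.
\end{restatable}

The proof, in Appendix~\ref{app:population}, is a short averaging argument. Theorem~3.1 of~\cite{loukas} is the case of the zero-one loss and the class of all classifiers. Indeed, both risks then depend only on the error set, which is arbitrary whatever the target, and a compact domain of positive volume is isomorphic to the circle as a probability space.

This comparison still grants every training distribution the same expected risk. To drop that assumption we have to count labels.

\subsection{Logarithmic oversampling matches every design}

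\begin{restatable}{theorem}{mainthm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\Hc$ be any class, $\gamma\ge0$, $n\ge1$, $r\in(0,1)$ and $\eta\in(0,1]$. If $R_n^*<r$, then
\[
R_m(u)\le(1+\eta)\,r
\qquad\text{for all}\qquad
m\ge\frac{Cn}{\eta^3}\left(\log\frac{k}{\eta r}+\min\Bigl\{\frac{\gamma}{r},\ \log n\Bigr\}\right).
\]
In particular, this holds whenever $R_n(p)<r$ for some training distribution $p$.
\end{restatable}

The proof is given in Appendix~\ref{app:main}. The oversampling factor $m/n$ does not involve the dimension of the domain or any complexity measure of the class.

For comparison, consider the classical route for binary labels. Learning to error $\varepsilon$ from $n$ labels forces the metric entropy of $\Hc$ at scale $2\varepsilon$ to be $O(n)$~\cite{kulkarni}, so that $O(n/\varepsilon)$ uniform examples give error $O(\varepsilon)$~\cite{benedek}. A DD risk of $r$ corresponds to $1/\varepsilon\asymp e^{\gamma/r}/r$ (Lemma~\ref{lem:profile}). Theorem~\ref{thm:main} replaces this factor by at most its logarithm.

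The gain comes from counting locally. Once a design is moved by a random element of $G$, two classifiers at distance $t$ disagree on $nt$ of its points on average. The design can thus tell apart only $\exp(O(nt\log(1/\varepsilon)))$ targets in a ball of radius $t$. On the other side, $m$ uniform examples fail to reject a hypothesis at distance $t$ with probability $\exp(-\Omega(mt))$. Both exponents are linear in $t$, so $m\asymp n\log(1/\varepsilon)$ handles all scales together and locates the target up to a constant factor. To reach $1+\eta$, the learner uses this rough estimate to guess the labels that its competitor would have received, and runs the competitor on the guesses.

\subsection{At almost every sample size, no oversampling is needed}

For $\gamma>0$ the DD risk of a continuous class decays slowly, so a logarithmic number of extra samples per label can rarely change it by much. This turns Theorem~\ref{thm:main} into a comparison at equal budgets.

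\begin{restatable}{theorem}{samesize}\label{thm:same}
Let $\gamma>0$. Suppose that $(\Hc,d)$ contains a connected subset of positive diameter, or that $G$ is connected and $\Hc$ is invariant. Then
\[
R_n^*\le R_n(u)\le\Bigl(1+\frac{1}{\sqrt{\log n}}\Bigr)R_n^*
\]
for all $n\ge2$ outside a set $\mathcal{E}$ of logarithmic density zero. More precisely,
$\sum_{n\in\mathcal{E},\,n\le N}1/n=O\bigl(\sqrt{\log N}\,(\log\log N)^2\bigr)$ as $N\to\infty$, with a constant depending on $\Hc$, $k$ and $\gamma$.
\end{restatable}

We prove this in Appendix~\ref{app:same}. It applies, for instance, to every rotation-invariant class on a sphere, and it identifies the optimal leading constant even when the rate of decay of $R_n^*$ is unknown.

\section{Where non-uniform data can win}
\label{sec:limits}

The three examples in this section use invariant binary classes, so the orientation plays no role. Their proofs are collected in Appendix~\ref{app:limits}.

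\subsection{The oversampling factor is tight}

\begin{restatable}{theorem}{tight}\label{thm:tight}
Let $n\ge2$, let $\X=G=\mathbb{Z}_n$, and let $\Hc$ contain all binary classifiers. Then $R_n^*=0$. For all $\gamma\ge0$ and $r\in(0,1/8]$, the inequality $R_m(u)\le r$ requires
\[
m\ge\frac n9\left(\log\frac1r+\min\Bigl\{\frac\gamma r,\ \log n\Bigr\}\right).
\]
\end{restatable}

This matches Theorem~\ref{thm:main} for fixed $\eta$ and $k$, uniformly in the other three parameters. The example is the coupon collector problem. Read together, the two theorems say that no class penalizes uniform sampling by a larger order than coupon collecting does.

\subsection{A non-uniform distribution can win by any constant}

The winning design above visits each point once, which an i.i.d.\ sample cannot do. One might hope that $u$ remains optimal, at least up to constants, among training \emph{distributions}. This is false.

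\begin{restatable}{theorem}{iidgap}\label{thm:iid}
For every $\gamma>0$ and integer $K\ge1$, there are a finite domain with a transitive group, an invariant binary class, a distribution $p$ and a sample size $n$ such that $R_{Kn}(u)>K\,R_n(p)$.
\end{restatable}

In the construction, a positive example reveals the restriction of a multivariate polynomial to a hyperplane. Parallel hyperplanes give complementary information, whereas hyperplanes in different directions give overlapping information. It therefore pays to break the symmetry and sample a single direction. The literal finite-sample analogue of the theorem of~\cite{loukas} thus fails.

\subsection{Exceptional sample sizes occur}

\begin{restatable}{theorem}{exceptional}\label{thm:exceptional}
There is a rotation-invariant binary class on the circle for which $\limsup_{n\to\infty}R_n(u)/R_n^*=\infty$ for every $\gamma>0$.
\end{restatable}

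Hence the set $\mathcal{E}$ in Theorem~\ref{thm:same} cannot in general be taken finite.

\subsection{Pitfalls}
\label{sec:pitfalls}

Neither restriction on the collector can be lifted. Suppose that $\Hc$ consists of two classifiers differing on a set of small measure $t$. A collector who knows the orientation needs one label, while $R_m(u)$ stays within a constant factor of the DD risk of guessing until $m$ is of order $1/t$. Adaptivity also helps. For half-circles and $\gamma>0$, bisection reaches DD risk $O(1/n)$, whereas $R_n^*\ge(\gamma-o(1))/\log n$ by~\eqref{eq:floor} below.

Our guarantees concern the information contained in the data. The learner that we construct knows the class, need not be efficient, and assumes noiseless labels. We make no claim about a particular training algorithm.

\section{Conclusion}

The case for uniform training data largely withstands inductive bias and finite samples. No non-adaptive design saves more than a logarithmic factor in labels, and for continuous classes no design improves the leading constant of the DD risk at a typical sample size.

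Two questions remain. We have not optimized the dependence on $\eta$. Also, against i.i.d.\ competitors alone, we know that the necessary oversampling is unbounded and at most that of Theorem~\ref{thm:main}, but we have not determined its order.

\appendix

\section{Related work}
\label{app:related}

\textbf{Diverse and robust risks.} The DD risk and the question that we study are due to Loukas et al.~\cite{loukas}. The DD risk is a distributionally robust risk over a KL ball centered at $u$. For the zero-one loss, such risks are known to be monotone functions of the ordinary error~\cite{hu,loukas}, and we claim no novelty for Lemma~\ref{lem:profile}. Duchi and Namkoong~\cite{duchi} and Aigner-Horev et al.~\cite{aigner} give minimax rates for divergence balls, the latter in terms of the VC dimension. In both papers the data come from the center of the ball. We optimize over the way the data are collected, separately for each class.

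\textbf{Mismatched and chosen examples.} Gonz\'alez and Abu-Mostafa~\cite{gonzalez} show that a mismatched training distribution can help a fixed learner. P\'erez-Guijarro~\cite{perez} shows that it can help the best efficient learner, assuming one-way functions. One of his constructions stores the target in a small known region, as does the first example of Section~\ref{sec:pitfalls}. Theorem~\ref{thm:iid} is unconditional, holds against all learners, and has no distinguished region. Limits on the value of chosen examples go back to Eisenberg and Rivest~\cite{eisenberg}, for unknown distributions, and to Kulkarni et al.~\cite{kulkarni}. Combining the latter with~\cite{benedek} gives the closest earlier comparison for general classes that we know of, namely the factor $1/\varepsilon$ discussed after Theorem~\ref{thm:main}.

\textbf{Random versus optimal sampling points.} In approximation theory, i.i.d.\ points are often as good as optimal ones up to logarithmic oversampling~\cite{sonnleitner}, and sometimes without it~\cite{krieg}. Those results exploit linear or smoothness structure and match the error up to constants. Theorem~\ref{thm:main} is a counterpart for arbitrary classes of classifiers.

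\textbf{Techniques.} Averaging a design over a group is classical in experimental design~\cite{kiefer}. Estimation by a union bound over the shells of a local packing is due to Le Cam~\cite{lecam} and Birg\'e~\cite{birge}. That a nearly predictable label carries little information is a familiar source of lower bounds, see e.g.~\cite{gentile}. We combine these ideas into a reduction from an arbitrary design to uniform samples, and add two ways of simulating the competitor that remove the constant-factor loss.

\section{Proof of Theorem~\ref{thm:population}}
\label{app:population}

\population*

\begin{proof}
Take $(f,f^*)\in\mathcal{F}_{u,\varepsilon}$. For each $g\in G$, the functions $f\circ g$ and $f^*\circ g$ again lie in a common orientation of $\Hc$. They have the same DD risk as $(f,f^*)$, because $G$ preserves $u$ and hence the KL ball around it. Put $\psi(g)=\rexp(f\circ g,f^*\circ g;p)$. By Fubini's theorem, the Haar average of $\psi$ is $\rexp(f,f^*;u)\le\varepsilon$. Some $g$ therefore has $\psi(g)\le\varepsilon$, which proves the first claim.

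If $p$ has a density, then $\psi(g)=\int l(f(x),f^*(x))\,p(g^{-1}x)\,du(x)$. This is continuous in $g$, since translation is continuous in $L^1(u)$. On a connected group, $\psi$ then attains its average.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use the following Chernoff bounds for a binomial variable $Z$ and $\beta\in(0,1]$. If $\E Z\ge\mu$, then $\Pp(Z\le(1-\beta)\mu)\le e^{-\beta^2\mu/2}$. If $\E Z\le\mu$, then $\Pp(Z\ge(1+\beta)\mu)\le e^{-\beta^2\mu/3}$.

\subsection{Two reductions}

Let $\kl(s\|\varepsilon)$ be the KL divergence between Bernoulli laws with means $s$ and $\varepsilon$. Define
\[
\varphi(\varepsilon)=\max\{s\in[0,1]:\kl(s\|\varepsilon)\le\gamma\}\quad\text{for }\varepsilon\in[0,1],
\qquad\varphi(\varepsilon)=1\quad\text{for }\varepsilon>1.
\]

\begin{lemma}\label{lem:profile}
We have $\rdd(f,f^*)=\varphi(d(f,f^*))$. The function $\varphi$ is continuous, concave, non-decreasing and subadditive, with $\varphi(0)=0$ and $\varphi(\varepsilon)\ge\varepsilon$ on $[0,1]$. If $s=\varphi(\varepsilon)\in(0,1)$, then
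\begin{equation}\label{eq:profile}
\log\frac1s+\frac\gamma s\ \le\ \log\frac1\varepsilon\ \le\ \log\frac1s+\frac\gamma s+1.
\end{equation}
In particular, for $\gamma>0$ we have $\varphi(\varepsilon)\sim\gamma/\log(1/\varepsilon)$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
Let $S$ be the error set. Data processing gives $D_{\mathrm{KL}}(q\|u)\ge\kl(q(S)\|u(S))$, with equality when $q$ has constant density on $S$ and on its complement. This proves the formula for $\rdd$.

The set $\{(\varepsilon,s):\kl(s\|\varepsilon)\le\gamma\}$ is closed and convex, and contains the diagonal. So on $[0,1]$ the function $\varphi$ is concave and upper semicontinuous, hence continuous, and $\varphi(\varepsilon)\ge\varepsilon$. It is non-decreasing because its maximum is attained at $1$, and subadditive because $\varphi(0)=0$.

If $s\in(0,1)$, then $\gamma=s\log\frac s\varepsilon+(1-s)\log\frac{1-s}{1-\varepsilon}$. The last term is at most $0$ and at least $(1-s)\log(1-s)\ge-s$, which gives~\eqref{eq:profile}.
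\end{proof}

A \emph{balanced rule} consists of a random seed $\omega$, inputs $x_1(\omega),\dots,x_n(\omega)$ that each have law $u$ but may be dependent, and a classifier $a_{\omega,w}$ for every $w\in\Y^n$. For any classifier $c$, write $c[\omega]=(c(x_i(\omega)))_{i\le n}$ and $A_\omega(c)=a_{\omega,c[\omega]}$. With $\Delta$ denoting the Hamming distance,
\begin{equation}\label{eq:hamming}
\E_\omega\,\Delta\bigl(f[\omega],c[\omega]\bigr)=n\,d(f,c).
\end{equation}

\begin{lemma}\label{lem:balanced}
If $R_n^*<r$, there is a balanced rule with $\E_\omega\,\varphi(d(A_\omega(f),f))\le r$ for all $f\in\Hc$.
\end{lemma}

\begin{proof}
Take a strategy of risk at most $r$ and append an independent Haar-random $g$ to its seed. Query the points $gx_i(\omega)$, which have law $u$, and return $a_{\omega,g,w}\circ g^{-1}$. The labels of $f$ at these points are the labels of $f\circ g\in\Hc_g$ at the $x_i(\omega)$. Since $d(a\circ g^{-1},f)=d(a,f\circ g)$, the bound holds conditionally on each $g$.
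\end{proof}

\subsection{From a balanced rule to independent examples}

In this subsection we fix $\varepsilon,\alpha\in(0,1]$ and a balanced rule such that
\begin{equation}\label{eq:weak}
\Pp_\omega\bigl(d(A_\omega(f),f)\le\varepsilon\bigr)\ge\alpha\qquad\text{for all }f\in\Hc.
\end{equation}
Put $\lambda=\log(ek/\varepsilon)$. For a classifier $c$ and a radius $t\ge\varepsilon$, define the list
\[
\mathcal{L}_\omega(c,t)=\bigl\{a_{\omega,w}:\ \Delta(w,c[\omega])\le2nt/\alpha\bigr\}.
\]
This list can be formed without seeing any label of the target.

\begin{lemma}\label{lem:list}
For every classifier $c$ and $t\ge\varepsilon$, the following hold.
\begin{enumerate}
\item[(i)] $|\mathcal{L}_\omega(c,t)|\le\exp(3nt\lambda/\alpha)$.
\item[(ii)] If $f\in\Hc$ and $d(f,c)\le t$, then with probability at least $\alpha/2$ the list contains a classifier within distance $\varepsilon$ of $f$.
\item[(iii)] If $\mathcal{N}\subset\Hc$ has pairwise distances greater than $2\varepsilon$, then at most $(2/\alpha)\exp(3nt\lambda/\alpha)$ of its members are within distance $t$ of $c$.
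\end{enumerate}
\end{lemma}

\begin{proof}
For $\theta=\varepsilon/k$ we have $\sum_{w\in\Y^n}\theta^{\Delta(w,c[\omega])}=(1+(k-1)\theta)^n\le e^{n\varepsilon}$. Each $w$ used in the list contributes at least $\theta^{2nt/\alpha}\ge e^{-2nt\lambda/\alpha}$ to this sum. As $n\varepsilon\le nt\lambda/\alpha$, we obtain (i).

By~\eqref{eq:hamming} and Markov's inequality, $\Delta(f[\omega],c[\omega])>2nt/\alpha$ has probability at most $\alpha/2$. Outside this event $A_\omega(f)$ is in the list, so (ii) follows from~\eqref{eq:weak}.

For (iii), take any $b$ members of $\mathcal{N}$ within distance $t$ of $c$. By (ii), for some $\omega$ at least $\alpha b/2$ of them are within $\varepsilon$ of an element of the list. Each element is within $\varepsilon$ of at most one of them, and (i) completes the proof.
\end{proof}

\begin{lemma}\label{lem:learn}
Let $\delta\in(0,1)$ and $\eta\in(0,1]$. There is a learner that uses
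\begin{equation}\label{eq:budget}
O\left(\frac1{\eta^2}\Bigl(\frac{n\lambda}{\alpha}+\frac1\varepsilon\log\frac{2}{\alpha\delta}\Bigr)\right)
\end{equation}
i.i.d.\ uniform examples and returns two classifiers $c\in\Hc$ and $\hat f$ such that, for every target $f\in\Hc$,
\[
\Pp\bigl(d(c,f)>8\varepsilon\bigr)\le\delta
\qquad\text{and}\qquad
\Pp\bigl(d(\hat f,f)>(1+\eta)\varepsilon\bigr)\le3\delta.
\]
The implied constant is absolute.
\end{lemma}

\begin{proof}
\textbf{The rough estimate.} Let $\mathcal{N}\subset\Hc$ be a maximal set with pairwise distances greater than $2\varepsilon$. It is finite by Lemma~\ref{lem:list}(iii) with $t=1$. Let $c\in\mathcal{N}$ minimize the number of mistakes on
\[
m_1=\left\lceil\max\Bigl\{\frac{144\,n\lambda}{\alpha},\ \frac3\varepsilon\log\frac8{\alpha\delta}\Bigr\}\right\rceil
\]
uniform examples. By maximality, some $f_0\in\mathcal{N}$ has $d(f_0,f)\le2\varepsilon$.

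Fix $t=2^j\cdot8\varepsilon$ with $j\ge0$, and $h\in\mathcal{N}$ with $t<d(h,f)\le2t$. If $c=h$, then either $h$ makes at most $m_1t/2$ mistakes or $f_0$ makes at least that many. The respective means are at least $m_1t$ and at most $m_1t/4$, so
\[
\Pp(c=h)\le e^{-m_1t/8}+e^{-m_1t/12}\le2e^{-m_1t/12}.
\]
By Lemma~\ref{lem:list}(iii), the number of such $h$ is at most $(2/\alpha)e^{6nt\lambda/\alpha}\le(2/\alpha)e^{m_1t/24}$. Summing over $j$,
\[
\Pp\bigl(d(c,f)>8\varepsilon\bigr)\le\frac4\alpha\sum_{j\ge0}e^{-2^jm_1\varepsilon/3}\le\frac8\alpha\,e^{-m_1\varepsilon/3}\le\delta.
\]

\textbf{The refined estimate.} Draw $T=\lceil(2/\alpha)\log(1/\delta)\rceil$ independent seeds and let $\mathcal{L}$ be the union of their lists $\mathcal{L}_\omega(c,8\varepsilon)$. Then $|\mathcal{L}|\le B:=T\exp(24n\varepsilon\lambda/\alpha)$. Given any $c$ with $d(c,f)\le8\varepsilon$, Lemma~\ref{lem:list}(ii) shows that $\mathcal{L}$ contains some $a$ with $d(a,f)\le\varepsilon$, except with probability $(1-\alpha/2)^T\le\delta$.

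Let $\hat f\in\mathcal{L}$ minimize the number of mistakes on $m_2=\lceil16\log(2B/\delta)/(\eta^2\varepsilon)\rceil$ fresh examples. Condition on $\mathcal{L}$. The classifier $a$ makes at least $(1+\eta/2)m_2\varepsilon$ mistakes with probability at most $e^{-\eta^2m_2\varepsilon/12}$. A classifier at distance more than $(1+\eta)\varepsilon$ from $f$ makes at most that many with probability at most $e^{-\eta^2m_2\varepsilon/16}$. By a union bound, this stage fails with probability at most $\delta$. Finally, $m_1+m_2$ is bounded by~\eqref{eq:budget}.
\end{proof}

\subsection{Completing the proof}

\mainthm*

\begin{proof}
We prove the bound $(1+7\eta)r$, and the theorem follows on replacing $\eta$ by $\eta/7$. We may assume $(1+\eta)r<1$. Take the balanced rule of Lemma~\ref{lem:balanced}, choose $\varepsilon_0\in(0,1)$ with $\varphi(\varepsilon_0)=(1+\eta)r$, and set
\[
\varepsilon=\max\Bigl\{\varepsilon_0,\ \frac{\eta}{16n}\Bigr\},\qquad\alpha=\frac\eta2,\qquad\delta=\eta r.
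\]
By Markov's inequality, $\Pp(d(A_\omega(f),f)>\varepsilon_0)\le1/(1+\eta)\le1-\alpha$ for every $f\in\Hc$. Thus~\eqref{eq:weak} holds and Lemma~\ref{lem:learn} applies.

Write $\Lambda=\log\frac k{\eta r}+\min\{\gamma/r,\log n\}\ge\log2$. By~\eqref{eq:profile},
\[
\lambda\le\log(ek)+\min\Bigl\{1+\log\frac1r+\frac\gamma r,\ \log\frac{16n}\eta\Bigr\}=O(\Lambda).
\]
Also $\frac1\varepsilon\log\frac2{\alpha\delta}\le\frac{16n}\eta\log\frac4{\eta^2r}=O(n\Lambda/\eta)$. So the budget~\eqref{eq:budget} is $O(n\Lambda/\eta^3)$, as required. It remains to choose the output.

\textbf{Case 1: $\varepsilon=\varepsilon_0$.} Return $\hat f$. By concavity of $\varphi$, its expected DD risk is at most
\[
\varphi\bigl((1+\eta)\varepsilon_0\bigr)+3\delta\le(1+\eta)^2r+3\eta r\le(1+6\eta)r.
\]

\textbf{Case 2: $\varepsilon=\eta/(16n)$.} Here the competitor may be more accurate than we can verify from our sample, so we imitate it directly. Let
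\[
\sigma=\sup\bigl\{d(h,h'):\ h,h'\in\Hc,\ d(h,h')\le1/(2n)\bigr\}.
\]
For any pair in this supremum, \eqref{eq:hamming} gives $A_\omega(h)=A_\omega(h')$ with probability at least $1/2$. On that event, subadditivity yields
\[
\varphi(d(h,h'))\le\varphi\bigl(d(A_\omega(h),h)\bigr)+\varphi\bigl(d(A_\omega(h'),h')\bigr).
\]
Taking expectations gives $\varphi(d(h,h'))\le4r$, and so $\varphi(\sigma)\le4r$ by continuity.

Now draw a fresh seed $\omega$ and compute $a=A_\omega(c)$. Return $a$ if $d(a,c)\le2\sigma$, and return $c$ otherwise.

Condition on any $c$ with $d(c,f)\le8\varepsilon=\eta/(2n)$. Since $c,f\in\Hc$, we have $d(c,f)\le\sigma$. The output is therefore always within $3\sigma$ of $f$. It is also never farther from $f$ than $a$ is, because $d(a,c)>2\sigma$ implies $d(a,f)>\sigma\ge d(c,f)$. By~\eqref{eq:hamming}, $a=A_\omega(f)$ except with probability $\eta/2$. Adding the probability $\delta$ that $c$ is inaccurate, the expected DD risk is at most
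\[
\E_\omega\,\varphi\bigl(d(A_\omega(f),f)\bigr)+\frac\eta2\,\varphi(3\sigma)+\delta\le r+6\eta r+\eta r.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:same}}
\label{app:same}

\samesize*

\begin{proof}
Suppose first that $G$ is connected and $\Hc$ is invariant. If every member of $\Hc$ is constant almost everywhere, then $R_n(u)=0$ and there is nothing to prove. Otherwise take a member $f$ that is not. Its orbit is connected, by continuity of translation in $L^1(u)$. The orbit has positive diameter, since the Haar average of $d(f\circ g,f)$ is the probability that two independent uniform inputs receive different labels. So it suffices to treat the first hypothesis. Under it, there are $f_0\in\Hc$ and $t_0>0$ such that $d(\cdot,f_0)$ takes every value in $[0,t_0]$ on $\Hc$.

\textbf{The optimal risk decays slowly.} Fix an integer $b\ge2$ and let $t=1/(nb^3)$. For large $n$, choose $f_1,\dots,f_b\in\Hc$ with $d(f_j,f_0)=jt$. The classifiers $f_0,\dots,f_b$ have pairwise distances at least $t$. By~\eqref{eq:hamming}, a balanced rule sees the same labels for all of them with probability at least $1-ntb(b+1)/2\ge1-1/b$. Its output is then at distance at least $t/2$ from all but at most one of them. Averaging over the $b+1$ targets and using Lemma~\ref{lem:balanced},
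\[
R_n^*\ge\Bigl(1-\frac1b\Bigr)\frac b{b+1}\,\varphi\Bigl(\frac1{2nb^3}\Bigr).
\]
Letting $n\to\infty$ and then $b\to\infty$ gives
\begin{equation}\label{eq:floor}
\liminf_{n\to\infty}R_n^*\log n\ge\gamma.
\end{equation}
Hence $\rho_j=-\log R^*_{2^j}$ is finite, non-negative and non-decreasing, and $\rho_j\le\log(j+1)+O(1)$.

\textbf{Few dyadic blocks are exceptional.} Let $N$ be large, and put $J=\lceil\log_2N\rceil$, $\eta=1/(6\sqrt J)$ and $v=\lceil3\log_2J\rceil$. For $v\le j\le J$, apply Theorem~\ref{thm:main} with $2^{j-v}$ labels and $r=(1+\eta)R^*_{2^{j-v}}$. By~\eqref{eq:floor}, the required oversampling factor is $O(J^{5/2})$, which is at most $2^v$ for large $N$. We obtain $R_{2^j}(u)\le(1+\eta)^2R^*_{2^{j-v}}$, an inequality that is trivially true when $r\ge1$. For $2^j\le n<2^{j+1}$, monotonicity then gives
\[
\log\frac{R_n(u)}{R_n^*}\le2\eta+\rho_{j+1}-\rho_{j-v}.
\]
If $\rho_{j+1}-\rho_{j-v}\le\eta$ and $n\le N$, the ratio is at most $e^{3\eta}\le1+J^{-1/2}\le1+(\log n)^{-1/2}$.

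On the other hand,
\[
\sum_{j=v}^J(\rho_{j+1}-\rho_{j-v})\le(v+1)\rho_{J+1}=O(\log^2J),
\]
so only $O(\sqrt J\log^2J)$ of these terms exceed $\eta$. The corresponding blocks, together with the first $v$ blocks, contain all exceptional $n\le N$. Each block contributes at most $1$ to $\sum1/n$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:tight}, \ref{thm:iid} and~\ref{thm:exceptional}}
\label{app:limits}

\subsection{Proof of Theorem~\ref{thm:tight}}

\tight*

\begin{proof}
Querying every point gives $R_n^*=0$. Now draw the target uniformly from $\Hc$ and fix any learner with $m$ uniform examples. Let $\theta=(1-1/n)^m\ge e^{-2m/n}$, and let $Z$ count the points that are both unsampled and misclassified. The unsampled labels are independent fair bits, so $\E Z=n\theta/2$. Two given points are both counted with probability $(1-2/n)^m/4\le\theta^2/4$, so $\operatorname{Var}Z\le\E Z$. The expected DD risk is at least $\E\,\varphi(Z/n)$.

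Suppose that $R_m(u)\le r$. From $\varphi(\varepsilon)\ge\varepsilon$ we get $\theta\le2r$, hence $2m/n\ge\log\frac1{2r}$. As $r\le1/8$, this gives $\log(1/r)\le3m/n$ and $\log2\le m/n$.

If $n\theta<16$, then $\log n\le\log16+2m/n\le6m/n$. If $n\theta\ge16$, Chebyshev's inequality gives $\Pp(Z\ge n\theta/4)\ge1/2$, so $\varphi(\theta/4)\le2r\le1/4$. By~\eqref{eq:profile}, $\log(4/\theta)\ge\log4+\gamma/(2r)$, and thus $\gamma/r\le4m/n$. In both cases $\min\{\gamma/r,\log n\}\le6m/n$. Adding the bound on $\log(1/r)$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}

\iidgap*

\begin{proof}
\textbf{Construction.} Put $L=32K$. Let $D$ be a large integer and $q$ a prime in $[e^{9KD},4e^{9KD}]$. All asymptotics are for $D\to\infty$ with $K$ and $\gamma$ fixed. Let $\mathcal{P}$ be the space of polynomial functions on $\mathbb{F}_q^L$ of degree less than $D$ in each variable. A \emph{hyperplane in direction $i$} is a set $\{z:z_i=a\}$ with $a\in\mathbb{F}_q$. The members of $\mathcal{P}$ have $M=q^{D^{L-1}}$ distinct restrictions to each hyperplane. By interpolation, the restrictions to $D$ parallel hyperplanes determine a member of $\mathcal{P}$.

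Let $\X$ be the set of pairs $(W,y)$, where $W$ is a hyperplane and $y$ is one of these restrictions to $W$. The class $\Hc$ consists of the classifiers
\[
f_P(W,y)=\mathbf{1}\{P|_W=y\},\qquad P\in\mathcal{P}.
\]
Let $G$ be generated by the maps $(W,y)\mapsto(W,y+Q|_W)$ for $Q\in\mathcal{P}$, and the maps $(W,y)\mapsto(TW,y\circ T^{-1})$ for translations and coordinate permutations $T$. This group is transitive on $\X$ and permutes the $f_P$. Distinct polynomials agree on fewer than $D\le q/2$ hyperplanes in each direction, so $d(f_P,f_{P'})\ge1/M$ for $P\ne P'$.

\textbf{Sampling one direction.} Let $p$ be uniform on the pairs whose hyperplane has direction $1$, and let $n=4DM$. Until positive examples have appeared on $D$ different hyperplanes, each draw is a positive example on a new hyperplane with probability at least $1/(2M)$. Once they have appeared, the target is determined. Hence
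\[
R_n(p)\le\Pp\bigl(\mathrm{Bin}(n,1/(2M))<D\bigr)\le e^{-D/4}.
\]

\textbf{Sampling uniformly.} Fix a target $f_P$ and draw a Poisson number of uniform examples with mean $2Kn=8KDM$. The number of positive examples in each direction is Poisson with mean $8KD/L=D/4$. With probability $1-o(1)$, all $L$ of these numbers are smaller than $D$. Condition on such a set of positive examples, and let $Q$ be the product of the factors $z_i-a$ over the hyperplanes on which they lie. Then $Q$ is a non-zero member of $\mathcal{P}$, and $f_{P+tQ}$ fits all positive examples for every $t\in\mathbb{F}_q$.

For $t\ne0$, the classifier $f_{P+tQ}$ also fits the negative examples unless one of them falls in
\[
S_t=\bigl\{(W,(P+tQ)|_W):\ Q|_W\ne0\bigr\}.
\]
The sets $S_t$ are pairwise disjoint, lie in $\{f_P=0\}$, and have measure at most $1/M$. A Poisson sample therefore misses them independently of one another and of the positive examples, each with probability at least $e^{-8KD}$. The probability that all are hit is at most $\exp(-(q-1)e^{-8KD})=o(1)$. So, uniformly in $P$, at least two members of $\Hc$ fit the sample with probability $1-o(1)$.

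Now draw $P$ uniformly. The posterior is uniform on the members that fit the sample, and any output is at distance less than $1/(2M)$ from at most one of them. Every learner thus has error at least $1/(2M)$ with probability at least $1/2-o(1)$. The Poisson sample contains at least $Kn$ examples with probability $1-o(1)$, so the same is true of learners that use exactly $Kn$ examples. Since $\log M=O(D^L)$, Lemma~\ref{lem:profile} gives
\[
R_{Kn}(u)\ge\bigl(\tfrac12-o(1)\bigr)\,\varphi\bigl(1/(2M)\bigr)=\Omega(D^{-L}).
\]
For large $D$ this exceeds $Ke^{-D/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exceptional}}

\exceptional*

We use the following consequence of~\cite{blumer}. Given $s\ge2$ i.i.d.\ examples labeled by a member of a suitably measurable class of VC dimension at most $V\ge1$, any rule that returns a consistent member has expected error $O(V\log(s)/s)$. The classes below are finite unions of one-parameter families of unions of arcs, for which measurability is not an issue.

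\begin{proof}
Let $\X=\mathbb{R}/\mathbb{Z}$. Put $n_0=1$, $n_j=2^{n_{j-1}^3}$ and $a_j=n_{j-1}^{-2}$, so that $a_jn_j$ is an integer. Let $\Hc^{(j)}$ consist of all rotations of indicators of unions of cells $[i/n_j,(i+1)/n_j)\subset[0,a_j)$, including the empty union. Set $\Hc=\bigcup_{j\ge1}\Hc^{(j)}$.

\textbf{Uniform sampling.} Label the $a_jn_j$ unrotated cells by independent fair bits. A cell without a sample is misclassified on half of its length in expectation. As $\varphi(\varepsilon)\ge\varepsilon$,
\[
R_{2n_j}(u)\ge\frac{a_j}2\Bigl(1-\frac1{n_j}\Bigr)^{2n_j}\ge\frac1{32\,n_{j-1}^2}.
\]

\textbf{A better design.} Query a randomly rotated grid of $n_j$ equally spaced points, together with $n_j$ independent uniform points. Return the zero function if all labels are zero. Otherwise return a consistent member of $\Hc^{(1)}\cup\dots\cup\Hc^{(j)}$ if there is one, and the zero function if not.

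A target in $\Hc^{(i)}$ with $i>j$ is positive on a set of measure at most $n_j^{-2}$. All labels are then zero with probability at least $1-2/n_j$, and the expected error is at most $3/n_j$.

For the remaining targets, condition on the grid. Each cell of a rotated partition into $n_j$ equal cells contains exactly one grid point. A member of $\Hc^{(j)}$ that fits the grid labels is thus determined by the offset of its partition relative to the grid, a number in $[0,1/n_j)$. As this offset increases, the label of any given point changes at most once. These members therefore induce at most $s+1$ labelings on $s$ points, and have VC dimension at most one. The members of $\Hc^{(i)}$ with $i<j$ are indicators of at most $n_{j-1}$ arcs. So the candidates that fit the grid form a class of VC dimension $O(n_{j-1})$, and the independent points give expected error $O(n_{j-1}\log(n_j)/n_j)=O(n_j^{-1/2})$.

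By Jensen's inequality and Lemma~\ref{lem:profile}, $R^*_{2n_j}=O(1/\log n_j)=O(n_{j-1}^{-3})$. Hence $R_{2n_j}(u)/R^*_{2n_j}=\Omega(n_{j-1})\to\infty$.
\end{proof}

\end{document}
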